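\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Split}{\mathrm{Split}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}

\title{One-pass private optimization in any norm by random allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random allocation places each data element in $k$ random steps of a private algorithm, and so fixes the work spent on it. We ask how small $k$ can be before accuracy suffers. For non-smooth convex losses in dimension comparable to the sample size, published algorithms with near-optimal error evaluate polynomially many gradients per element. In non-Euclidean norms, first-order methods have also fallen short of the best known error.

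We give a private form of mirror descent that works in every norm, evaluates one gradient per element, and may publish all of its iterates. Under random allocation with $k=1$, it matches up to a constant the best known $(\eps,\delta)$-DP error bound for general norms whenever $\eps\le1/\sqrt{\ln n\ln\ln n}$, where $n$ is the sample size. For all $\eps\le1$ it is within a factor $O(\sqrt{\ln n\ln\ln n})$ of that bound. A variant satisfies pure DP, with a privacy cost that is optimal up to logarithmic factors in every normed space. The proof combines an entropy bound on regret with an amplification theorem for algorithms whose steps reuse earlier batches.
\end{abstract}

\section{Introduction}

A differentially private learning algorithm has to decide how often each data element is used, and when. In $k$-out-of-$t$ \emph{random allocation}, each element is placed in $k$ of the $t$ steps, chosen at random and kept secret. \citet{FS25} proved that this scheme amplifies privacy about as well as Poisson subsampling at rate $k/t$. The work per element can therefore be fixed in advance at little cost in privacy. This leaves open how much work is needed. Without privacy, stochastic mirror descent needs only one gradient per element, in any norm.

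The standard setting for this question is stochastic convex optimization. We are given $n$ independent samples of a convex loss that is $G$-Lipschitz in some norm on a convex body $K\subset\reals^d$. The geometry enters through $\Theta$, the range of a regularizer that is $1$-strongly convex in that norm. The best known bound on the excess population loss under $(\eps,\delta)$-DP is
\begin{equation}\label{eq:bench}
O\left(G\sqrt{\Theta}\left(\frac{1}{\sqrt n}+\frac{\sqrt{d\ln(1/\delta)}}{\eps n}\right)\right).
\end{equation}
It is due to \citet{GLLST23}, who sample from a Gibbs distribution defined by the whole empirical loss. It is minimax optimal for $\ell_p$ balls with fixed $p\in(1,2]$ \citep{BFTT19,BGN21}.

For smooth losses in $\ell_2$, \citet{FKT20} attain \eqref{eq:bench} with $n$ gradients. Whether this is possible without smoothness has been asked repeatedly (see \citealp{CJJLLST23}). At $d=n$ and constant $\eps$, the best published gradient counts are $\tilde O(n^{4/3})$ in $\ell_2$ \citep{CJJLLST23} and $\tilde O(n^{3/2})$ in $\ell_p$ for $p<2$ \citep{AFKT21}. In the non-Euclidean case the known first-order methods also lose at least logarithmic factors in the error \citep{GST26}.

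Sharper accounting for DP-SGD does not remove the difficulty. Amplification by sampling needs the noise of each step to be roughly as large as its sensitivity. With independent noise, a batch must then contain about $\sqrt d$ elements for the gradient to be comparable to the noise. At $d=n$, non-smooth gradient descent takes about $n$ such steps, which gives $k\approx\sqrt n$.

\subsection{Our contribution}

Our main result is an algorithm with $k=1$ for every norm and every regularizer. It evaluates $n$ gradients, all at points of $K$, and its entire sequence of iterates is $(\eps,\delta)$-DP. For $\eps\le1$ and $\delta\le1/n$ its excess loss is
\begin{equation}\label{eq:main}
O\left(G\sqrt{\Theta}\left(\frac{1}{\sqrt n}+\frac{\sqrt{d\ln(1/\delta)}}{n}\left(\frac1\eps+\sqrt{\ln n\ln\ln n}\right)\right)\right)
\end{equation}
(Theorem~\ref{thm:main}). The logarithmic term does not multiply $1/\eps$. Hence \eqref{eq:main} equals \eqref{eq:bench} up to a universal constant whenever
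\[
\eps\le\frac{1}{\sqrt{\ln n\ln\ln n}}\qquad\text{or}\qquad d\le\frac{n}{\ln(1/\delta)\ln n\ln\ln n}.
\]
In this range no logarithmic factor is lost in either the error or the number of gradients. The theorem covers $\ell_1$, all $\ell_p$ norms, and the Schatten norms. Privacy needs only a bound on the gradients, which clipping can enforce. Accuracy needs only the population loss to be convex.

The same algorithm can read the data in a fixed public order (Theorem~\ref{thm:fixed}). It then satisfies $\rho$-zCDP or pure $\eps$-DP, with respective errors
\[
O\left(G\sqrt{\frac\Theta n}+\frac{G\sqrt{\Theta d}\,\ln^{3/2}n}{\sqrt\rho\,n}\right)
\qquad\text{and}\qquad
O\left(G\sqrt{\frac\Theta n}+\frac{GDd\ln^2n}{\eps n}\right),
\]
where $D$ is the diameter of $K$. The last term is optimal up to the factor $\ln^2n$ for the unit ball of every norm.

The algorithm divides the running sum of gradients among $O(\log n)$ registers. After each step it adds up some of the registers and splits their total again at random. The law of this split is defined by the regularizer, so the noise follows the local geometry of the problem. Gradients are evaluated at the running average of the mirror descent iterates.

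The analysis has two main parts. The first is a regret bound (Theorem~\ref{thm:regret}). When noise is correlated across steps, a gradient can depend on the noise it is paired with in the regret. Bounding this effect one step at a time leads to the $d^{1/4}/\sqrt{\eps n}$ guarantee of DP-FTRL \citep{KMSTTX21}. In our algorithm the losses see the noise only through one running sum, whose entropy grows by at most $d\ln(t+1)$ over $t$ steps. We charge the whole effect to this growth.

The second part is an amplification theorem (Theorem~\ref{thm:amp}). Our steps are the nodes of binary trees, and an element can affect one node at each depth, so the results of \citet{FS25} do not apply directly. We show that under random allocation the nodes at depth $\tau$ may each spend $\tau+1$ times the zCDP budget of a root. The resulting $\eps$ does not depend on the height of the trees. The theorem holds for arbitrary adaptive zCDP steps.

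\subsection{Related work}

Random allocation was studied for DP-SGD by \citet{Chua25} and for correlated noise by \citet{CCGHST25}. Provable bounds and accountants appear in \citet{FS25,FS26} and \citet{SK26}. The closest result to Theorem~\ref{thm:amp} is by \citet{CGST24}, who showed that shuffling removes the dependence on the height from the per-node noise of the Gaussian tree mechanism. Like them and \citet{FS25}, we control the posterior weight of each possible location of an element. We need non-Gaussian steps, and budgets that grow with depth.

Private convex optimization by noisy gradient methods was analyzed by \citet{BST14} and \citet{BFTT19}. Subquadratic gradient counts for non-smooth losses were obtained by \citet{AFKT21}, \citet{KLL21} and \cit{CJJLLST23}. The non-Euclidean problem was studied by \citet{AFKT21}, \citet{BGN21} and \citet{GLLST23}.

Several ingredients of the algorithm are known. The dyadic schedule is that of the binary tree mechanism \citep{DNPR10,CSS11}. Querying at the running average is due to \citet{NS15} and \citet{Cut19}. It was combined with tree noise for smooth losses by \citet{ZTC22}; see also \citet{CGT24}. Noise with a smooth log-density was used by \citet{BGN21}. Resampling variables while conserving their sum is borrowed from thermostats in molecular simulation \citep{Lowe99}, and our regret bound is a form of the second law of thermodynamics for Markov chains.

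\citet{MN25} state a superlinear lower bound for optimizers that see only private summaries of minibatches. As we read their model, that statement is incompatible with Theorem~\ref{thm:fixed}. Appendix~\ref{apd:MN} explains the conflict.

\section{Preliminaries}

\subsection{Sampling schemes}

A dataset is a sequence $(z_1,\ldots,z_n)$. A $t$-step algorithm receives it as batches $S_1,\ldots,S_t$. We use two schemes.
\begin{enumerate}
\item \emph{Fixed order}: $t=n$ and $S_i=\{z_i\}$.
\item \emph{Random allocation} (with $k=1$): each element is placed in one uniformly random batch, independently of the other elements.
\end{enumerate}

Fix $J\ge1$ and let $B=2^{J-1}$. The \emph{level} $\ell(i)$ of step $i$ is the largest $\ell\le J$ such that $2^{\ell-1}$ divides $i$. Its \emph{depth} is $\tau(i)=J-\ell(i)$, and its \emph{window} is the dyadic interval
\[
I_i=\{i-2^{\ell(i)-1}+1,\ldots,i\},\qquad |I_i|=2^{-\tau(i)}B .
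\]
Windows of equal level are disjoint. If $i'<i$ and the two windows meet, then $I_{i'}\subsetneq I_i$. So the windows containing a given batch number at most $J$, and they occur in order of decreasing depth.

\subsection{Privacy notions}

As in \citet{FS25}, two datasets are neighbors if one is obtained from the other by replacing an element with a null element $\bot$, which has zero loss and is treated as absent. Let $P,Q$ range over the output distributions on ordered pairs of neighbors. An algorithm is \emph{$(\eps,\delta)$-DP} if $P(E)\le e^\eps Q(E)+\delta$ for all events $E$, and \emph{$\eps$-DP} if this holds with $\delta=0$. It is \emph{$\rho$-zCDP} \citep{BS16} if
\[
\E_Q\left[(dP/dQ)^\alpha\right]\le e^{\rho\alpha(\alpha-1)}\qquad\text{for all }\alpha\ge1 .
\]
Exchanging $P$ and $Q$ shows that this inequality then holds for all $\alpha\le0$ as well. The parameters of zCDP and of pure DP add under adaptive composition.

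\begin{definition}[Tree algorithm]
A \emph{tree algorithm with profile $(\rho_0,\ldots,\rho_{J-1})$} outputs a data-independent $y_0$ and then $y_1,\ldots,y_t$. Given any $y_0,\ldots,y_{i-1}$, the law of $y_i$ depends only on the batches $(S_s)_{s\in I_i}$. This law is $\rho_{\tau(i)}$-zCDP with respect to adding an element to one of these batches or removing one.
\end{definition}

For $J=1$ these are the $t$-step algorithms of \citet{FS25} with zCDP steps.

\subsection{Convex optimization}\label{sec:geom}

Let $\|\cdot\|$ be a norm on $\reals^d$ with dual norm $\|\cdot\|_*$. Let $K$ be a compact convex set with nonempty interior and diameter $D$. Let $R:K\to[0,\Theta]$ be continuous and $1$-strongly convex with respect to $\|\cdot\|$. Strong convexity at the midpoint of a diameter gives $D^2\le8\Theta$.

The algorithm has access to a measurable gradient map $g(x;z)$ with $\|g(x;z)\|_*\le G$ for $x\in K$ and $g(x;\bot)=0$. For the error bounds we assume that the $z_i$ are i.i.d.\ and that $\bar g(x)=\E_z\,g(x;z)$ is a subgradient at $x$ of a convex function $F:K\to\reals$. This holds when $g(\cdot\,;z)$ is a subgradient of a convex loss and $F$ is the population loss. The \emph{error} of an output $x$ is $\err(x)=\E F(x)-\min_KF$.

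Let $h(w)=\max_{x\in K}\ip wx$. We place the origin at the Santal\'o point of $K$, which is the center when $K$ is symmetric. It is the interior point $x$ that minimizes $\int e^{\ip wx-h(w)}dw$. For $\theta>0$, let $\kappa_\theta$ be the probability density proportional to $e^{-h(w)/\theta}$. First-order optimality of the origin and homogeneity of $h$ give
\begin{equation}\label{eq:kappa}
\E_{\kappa_\theta}[w]=0,\qquad \E_{\kappa_\theta}[h(w)]=\theta d,\qquad \int e^{-\gamma h/\theta}=\gamma^{-d}\int e^{-h/\theta}\quad(\gamma>0).
\end{equation}

We call $\psi$ \emph{$\beta$-smooth} if $\psi(w+\Delta)\le\psi(w)+\ip{\Delta}{\nabla\psi(w)}+\frac\beta2\|\Delta\|_*^2$ for all $w,\Delta$. We use three classical facts.
\begin{enumerate}
\item For $m>0$, the function $w\mapsto\max_{x\in K}\{\ip wx-mR(x)\}$ is convex, differentiable and $(1/m)$-smooth. Its gradient is the maximizer \citep{KST12}.
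\item Marginals of log-concave functions are log-concave \citep{Pre73}.
\item There is a symmetric random vector $U$ with $\|U\|_*\le1$ such that $\Sigma=d\cdot\E[UU^\top]$ is invertible and $\Delta^\top\Sigma^{-1}\Delta\le\|\Delta\|_*^2$ for all $\Delta$ \citep{KW60}. We fix this $\Sigma$.
\end{enumerate}

\section{General reduction}\label{sec:red}

We now define the algorithm. We then reduce its error to a regret bound, and its privacy to that of a tree algorithm. The proof of Lemma~\ref{lem:toRegret} is in Appendix~\ref{apd:red}.

The parameters are $t$, $J$, weights $m_0,\ldots,m_J>0$, a temperature $\theta>0$ and a noise scale $\sigma\ge0$. We always have either $\sigma>0$ or $t<2B$. Define
\[
\psi_0(w)=\max_{x\in K}\{\ip wx-m_0R(x)\},\qquad
\psi_j(w)=\max_{x\in K}\{2\ip wx-m_jR(x)\}\quad(1\le j\le J).
\]
Then $\psi_0$ is $(1/m_0)$-smooth with gradient in $K$. For $j\ge1$, $\psi_j$ is $(4/m_j)$-smooth with gradient in $2K$. Also
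\begin{equation}\label{eq:sandwich}
h-m_0\Theta\le\psi_0\le h,\qquad 2h-m_j\Theta\le\psi_j\le2h\quad(j\ge1).
\end{equation}

\begin{definition}[Random split]
For $1\le\ell\le J$ and $a\in\reals^d$, $\Split_\ell(a)$ draws $(w_0,\ldots,w_{\ell-1})$ from the density
\[
q_a(w_0,\ldots,w_{\ell-1})=\frac1{Z(a)}\exp\left(-\frac1\theta\Big[\sum_{j<\ell}\psi_j(w_j)+\psi_\ell\Big(a-\sum_{j<\ell}w_j\Big)\Big]\right)
\]
and sets $w_\ell=a-\sum_{j<\ell}w_j$. The normalizer $Z(a)$ is finite by \eqref{eq:sandwich}.
\end{definition}

\begin{definition}[Split mirror descent]\label{def:alg}
Draw $X$ uniformly from $K$ and registers $w_0,\ldots,w_J$ from $\kappa_\theta$, all independently. Let $x_0=X$, and let $y_0$ be this initial state. For $i=1,\ldots,t$, with $\ell=\ell(i)$, do the following.
\begin{enumerate}
\item \emph{Move.} Set $v_i=\nabla\psi_0(w_0)$, $X\leftarrow X+v_i$ and $x_i=X/(i+1)$.
\item \emph{Gradient.} Set $g_i=\sum_{z\in S_i}g(x_i;z)$ and $w_0\leftarrow w_0-g_i$.
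\item \emph{Noise.} Set $w_0\leftarrow w_0+\xi_i$, where $\xi_i\sim\mathcal N(0,\sigma^2\Sigma)$ if $\ell=J$ and $\xi_i=0$ otherwise.
\item \emph{Split.} Set $a_i=w_0+\cdots+w_\ell$ and $(w_0,\ldots,w_\ell)\leftarrow\Split_\ell(a_i)$.
\item \emph{Publish} $y_i=(w_0,\ldots,w_{\ell-1})$. If $\ell=J$ and $\sigma>0$, include $w_J$ in $y_i$.
\end{enumerate}
Return $x_t$.
\end{definition}

Each $x_i$ is an average of points of $K$, and each element is used for one gradient evaluation. The first reduction is the conversion of \citet{NS15} and \citet{Cut19}, adjusted for random batch sizes.

\begin{lemma}[Reduction to regret]\label{lem:toRegret}
Let $x^*$ minimize $F$, let $u=\frac t{t+1}x^*$, and let $\Reg=\E\sum_{i=1}^t\ip{g_i}{v_i-u}$. In fixed order, $n\cdot\err(x_t)\le\Reg+2GD$. Under random allocation with $t\ge n$,
\[
n\cdot\err(x_t)\le\Reg+2GD+2GD\sqrt n .
\]
\end{lemma}

The second reduction shows that a split sees only the gradients in its own window.

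\begin{lemma}[Reduction to a tree]\label{lem:toTree}
For every step $i$,
\[
a_i=c_i-\sum_{s\in I_i}\sum_{z\in S_s}g(x_s;z)+\xi_i ,
\]
where $c_i$ and $x_1,\ldots,x_i$ are functions of $y_0,\ldots,y_{i-1}$ alone.
\end{lemma}

\begin{proof}
The register $w_0$ is published after every step, so $y_0,\ldots,y_{i-1}$ determine $x_1,\ldots,x_i$.

Let $\ell=\ell(i)$ and $i'=i-2^{\ell-1}$, and let $c_i$ be the value of $w_0+\cdots+w_\ell$ after step $i'$. If $i'=0$, this is a function of $y_0$. If $i'>0$ and $\ell<J$, then $2^\ell$ divides $i'$, so $\ell(i')\ge\ell+1$ and $y_{i'}$ contains $w_0,\ldots,w_\ell$. If $i'>0$ and $\ell=J$, then $t\ge2B$, so $\sigma>0$ and $y_{i'}$ contains all the registers.

The steps strictly between $i'$ and $i$ have level below $\ell$. They add no Gaussian noise, and their splits preserve $w_0+\cdots+w_\ell$. So this sum changes only through the gradients of the steps in $I_i$ and through $\xi_i$.
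\end{proof}

\section{Privacy bounds}\label{sec:priv}

\subsection{A single step}

\begin{lemma}[Privacy of a split]\label{lem:split}
For all $a,\Delta\in\reals^d$ and $\alpha\ge1$, the densities used by $\Split_\ell$ satisfy
\[
\int q_{a+\Delta}^\alpha\,q_a^{1-\alpha}\le\exp\left(\frac{2\|\Delta\|_*^2}{m_\ell\theta}\,\alpha(\alpha-1)\right)
\qquad\text{and}\qquad
\left|\ln\frac{q_{a+\Delta}}{q_a}\right|\le\frac{2D\|\Delta\|_*}{\theta}.
\]
\end{lemma}

\begin{proof}
Write $w=a-\sum_{j<\ell}w_j$. Apply the smoothness of $\psi_\ell$ at $w+\Delta$ to the points $w$ and $w+\alpha\Delta$, and add the two inequalities with weights $\alpha-1$ and $1$. The linear terms cancel, leaving
\[
\alpha\,\psi_\ell(w+\Delta)-(\alpha-1)\,\psi_\ell(w)\ge\psi_\ell(w+\alpha\Delta)-\frac{2\|\Delta\|_*^2}{m_\ell}\,\alpha(\alpha-1).
\]
Therefore
\[
\int q_{a+\Delta}^\alpha\,q_a^{1-\alpha}\le\frac{Z(a)^{\alpha-1}Z(a+\alpha\Delta)}{Z(a+\Delta)^\alpha}\,\exp\left(\frac{2\|\Delta\|_*^2}{m_\ell\theta}\,\alpha(\alpha-1)\right).
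\]
The integrand defining $Z$ is jointly log-concave in $(a,w_0,\ldots,w_{\ell-1})$. So $Z$ is log-concave, and the ratio is at most $1$.

For the second bound, $\psi_\ell(w+\Delta)-\psi_\ell(w)=\ip\Delta x$ for some $x\in2K$. Hence $\ln(q_{a+\Delta}/q_a)$ takes its values in an interval of length $2D\|\Delta\|_*/\theta$. This interval contains $0$, because both densities integrate to $1$.
\end{proof}

\begin{corollary}\label{cor:profile}
Split mirror descent is a tree algorithm. For $\sigma=0$ it has profile $\rho_\tau=2G^2/(m_{J-\tau}\theta)$, and each step is also $(2GD/\theta)$-DP. For $\sigma>0$ it has the same profile at depths $\tau\ge1$, and $\rho_0=G^2/(2\sigma^2)$.
\end{corollary}

\begin{proof}
Fix the earlier outputs. By Lemma~\ref{lem:toTree}, one element shifts $a_i$ by a vector $\Delta$ with $\|\Delta\|_*\le G$, and $\Delta=0$ unless its batch is in $I_i$. Lemma~\ref{lem:split} covers the steps without Gaussian noise. At the other steps, $y_i$ is a post-processing of $a_i$. This is a Gaussian mechanism with zCDP parameter $\Delta^\top\Sigma^{-1}\Delta/(2\sigma^2)\le G^2/(2\sigma^2)$.
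\end{proof}

\subsection{Amplification for tree algorithms}

\begin{theorem}[Amplification]\label{thm:amp}
Let $t=rB$ for an integer $r\ge1$. Let $\delta\in(0,1)$, $L=\ln(4t/\delta)$ and $\rho=10^{-7}/L$. Under random allocation, every tree algorithm with profile $\rho_\tau\le(\tau+1)\rho$ is $(1/\sqrt r,\delta)$-DP.
\end{theorem}

Composition alone would give an $\eps$ of order $J$ for this profile. We made no attempt to optimize the constant.

\begin{proof}[Proof outline]
The likelihood ratio between neighboring datasets is an average over the $t$ possible locations of the differing element. It is a martingale in the step. Its increment at step $i$ is scaled by $|I_i|/t$ and by the average likelihood ratio $A_i$ accumulated so far within $I_i$. If every $A_i$ is $O(2^{\tau(i)/16})$, the variances of the increments form a geometrically decaying series over the depths, with total $O(\rho/r)$.

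We prove this bound on $A_i$ by induction from the leaves. For a step at depth $\tau$, the depths between $\tau$ and $2\tau$ are handled by composition, since their budgets sum to $O(\tau^2\rho)$. The depths beyond $2\tau$ contain so many disjoint windows that their contribution concentrates. The complete proof is in Appendix~\ref{apd:priv}.
\end{proof}

\section{Utility bounds}\label{sec:util}

\subsection{Entropy bound on regret}

The next theorem uses no convexity of the losses. It uses only that $g_i$ depends on the state of the algorithm through $X$ alone.

\begin{theorem}[Regret]\label{thm:regret}
Fix the batches. For every $u\in\frac t{t+1}K$,
\[
\E\sum_{i=1}^t\ip{g_i}{v_i-u}\le\Theta\sum_{j=0}^Jm_j+\frac1{2m_0}\left(\sum_{i=1}^t\E\|g_i\|_*^2+\Big\lfloor\frac tB\Big\rfloor\sigma^2d\right)+\theta d\,\big(J+2\ln(t+1)\big).
\]
\end{theorem}

The proof needs a bound on the effect of the Gaussian noise. It has the same form in every norm, even though $\E\|\xi\|_*^2$ can be larger than $\sigma^2d$.

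\begin{claim}\label{clm:gauss}
If $\xi\sim\mathcal N(0,\sigma^2\Sigma)$, then $\E\,\psi_0(w+\xi)\le\psi_0(w)+\sigma^2d/(2m_0)$ for every $w$.
\end{claim}

\begin{proof}
Let $\xi^{(N)}=\sigma\sqrt{d/N}\,(U_1+\cdots+U_N)$, with independent copies of the vector $U$ from Section~\ref{sec:geom}. Each summand has mean zero, so by smoothness it raises the expectation of $\psi_0$ by at most $\sigma^2d/(2m_0N)$. This proves the bound for $\xi^{(N)}$. These vectors converge to $\xi$ in distribution and have bounded second moments. Since $\psi_0$ is Lipschitz, the expectations converge too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
For $0\le j\le J$ define the probability density
\[
\pi_j(w)=\frac1{Z_j}\exp\left(\frac{\ip wu-\psi_j(w)}\theta\right).
\]
We check below that $Z_j$ is finite. Let $\nu$ be the product of the uniform distribution on $(t+1)K$ with $\pi_0,\ldots,\pi_J$. Since $0\in K$, the sum $X$ stays in $(t+1)K$ throughout the run. We track
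\[
\Phi=\theta\cdot\KL\big(\text{law of }(X,w_0,\ldots,w_J)\,\big\|\,\nu\big)\ \ge0 .
\]

\emph{Initial value.} Let $Z_\kappa=\int e^{-h/\theta}$. We have $\ip wu\le\frac t{t+1}h(w)$ and $h\ge0$. By \eqref{eq:sandwich},
\[
\psi_0(w)-\ip wu\ge\frac{h(w)}{t+1}-m_0\Theta,\qquad \psi_j(w)-\ip wu\ge h(w)-m_j\Theta\quad(j\ge1).
\]
So $Z_0\le(t+1)^de^{m_0\Theta/\theta}Z_\kappa$, and $Z_j\le e^{m_j\Theta/\theta}Z_\kappa$ for $j\ge1$. Since $\kappa_\theta$ has mean zero,
\[
\theta\,\KL(\kappa_\theta\|\pi_j)=\E_{\kappa_\theta}[\psi_j-h]+\theta\ln(Z_j/Z_\kappa).
\]
By \eqref{eq:kappa} and \eqref{eq:sandwich}, the expectation is at most $0$ for $j=0$ and at most $\theta d$ for $j\ge1$. The coordinate $X$ contributes $\theta d\ln(t+1)$. In total, the initial value satisfies
\[
\Phi\le\Theta\sum_{j=0}^Jm_j+\theta d\,\big(J+2\ln(t+1)\big).
\]

We now follow $\Phi$ through one step. Suppose the state $\omega$ is mapped to $\omega'$ by a bijection that preserves Lebesgue measure. The new density at $\omega'$ equals the old density at $\omega$, so $\Phi$ changes by $\theta\,\E\ln\big(\nu(\omega)/\nu(\omega')\big)$. Adding to one block of coordinates a measurable function of the other blocks is such a bijection, by Fubini's theorem.

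\emph{Move.} This adds a function of $w_0$ to $X$. The density $\nu$ does not depend on $X$ within $(t+1)K$, so $\Phi$ is unchanged.

\emph{Gradient.} This adds a bounded function of $X$ to $w_0$. Since $v_i=\nabla\psi_0(w_0)$, the change in $\Phi$ is
\[
\E\big[\psi_0(w_0-g_i)-\psi_0(w_0)+\ip{g_i}u\big]\le-\E\ip{g_i}{v_i-u}+\frac{\E\|g_i\|_*^2}{2m_0}.
\]

\emph{Noise.} For each fixed value of $\xi_i$ this is a translation, and $\xi_i$ is independent of the state. By convexity of relative entropy, $\Phi$ grows by at most $\E[\psi_0(w_0+\xi_i)-\psi_0(w_0)-\ip{\xi_i}u]$. By Claim~\ref{clm:gauss} this is at most $\sigma^2d/(2m_0)$. Noise is added at $\lfloor t/B\rfloor$ steps.

\emph{Split.} The factors of $\pi_0(w_0)\cdots\pi_\ell(w_\ell)$ that involve $u$ multiply to $e^{\ip{a}u/\theta}$, where $a=w_0+\cdots+w_\ell$. Hence, whatever $u$ is, $q_a$ is the conditional density under $\nu$ of $(w_0,\ldots,w_{\ell-1})$ given $a$, $X$ and the registers above $\ell$. The split therefore preserves $\nu$. By the data processing inequality it does not increase $\Phi$.

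Summing these changes over all steps and using $\Phi\ge0$ at the end proves the theorem.
\end{proof}

\subsection{Privacy-utility tradeoff}

\begin{theorem}[Random allocation]\label{thm:main}
Let $n\ge3$, $\eps\in(0,1]$ and $\delta\in(0,1/n]$. There are parameters for which split mirror descent under random allocation evaluates at most $n$ gradients, is $(\eps,\delta)$-DP with all of its iterates released, and satisfies
\[
\err(x_t)\le C\,G\sqrt\Theta\left(\frac1{\sqrt n}+\frac{\sqrt{d\ln(1/\delta)}}n\left(\frac1\eps+\sqrt{\ln n\ln\ln n}\right)\right),
\]
where $C$ is a universal constant.
\end{theorem}

\begin{proof}
If $\eps<1/n$, the bound exceeds $GD$ for $C\ge\sqrt8$, and it suffices to return $x_0$. Otherwise let $r=\lceil1/\eps^2\rceil$, let $B=2^{J-1}$ be the least power of two with $rB\ge n$, and let $t=rB$. Then $n\le t\le n^2$. Take $\rho$ as in Theorem~\ref{thm:amp}, so that $1/\rho=O(\ln(1/\delta))$. Let $H=1+\frac12+\cdots+\frac1J$. For a value $m>0$ chosen below, set
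\[
m_0=m,\qquad m_j=\frac m{H\cdot(J-j+1)}\quad(1\le j\le J),\qquad \theta=\frac{2HG^2}{m\rho},\qquad \sigma^2=\frac{G^2}{2\rho}.
\]
By Corollary~\ref{cor:profile} the profile is $\rho_\tau=(\tau+1)\rho$. Theorem~\ref{thm:amp} shows that $(y_0,\ldots,y_t)$ is $(\eps,\delta)$-DP, and the iterates are functions of these outputs.

The weights sum to $2m$. Each $|S_i|$ is binomial with mean $n/t\le1$, so
\[
\sum_i\E\|g_i\|_*^2\le G^2\sum_i\E|S_i|^2\le G^2(n+n^2/t)\le2nG^2 .
\]
Averaging Theorem~\ref{thm:regret} over the batches gives
\[
\Reg\le2m\Theta+\frac{G^2V}m,\qquad V=n+\frac d\rho\left(\frac r4+2H\big(J+2\ln(t+1)\big)\right).
\]
The choice $m=G\sqrt{V/(2\Theta)}$ gives $\Reg\le2G\sqrt{2\Theta V}$. Since $J=O(\ln n)$ and $H=O(\ln\ln n)$,
\[
V=n+O\left(d\ln(1/\delta)\big(\eps^{-2}+\ln n\ln\ln n\big)\right).
\]
Lemma~\ref{lem:toRegret} and $D\le\sqrt{8\Theta}$ complete the proof.
\end{proof}

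\begin{theorem}[Fixed order]\label{thm:fixed}
Let $J=\lfloor\log_2n\rfloor+1$. For every $\rho>0$ there are parameters for which split mirror descent in fixed order is $\rho$-zCDP and
\[
\err(x_n)\le2G\sqrt{\frac\Theta n}+\frac{7G\sqrt{\Theta dJ^3}}{\sqrt\rho\,n}+\frac{2GD}n .
\]
For every $\eps>0$ there are parameters for which it is $\eps$-DP and
\[
\err(x_n)\le2G\sqrt{\frac\Theta n}+\frac{6GDdJ^2}{\eps n}+\frac{2GD}n .
\]
In both cases it evaluates $n$ gradients, and all of its iterates may be released.
\end{theorem}

\begin{proof}
Here $t=n<2B$. Take $\sigma=0$, $m_0=m$, and $m_j=m/J$ for $j\ge1$. Since $n+1\le2^J$, Theorem~\ref{thm:regret} gives
\[
\Reg\le2m\Theta+\frac{nG^2}{2m}+3J\theta d .
\]
An element lies in at most $J$ windows, and the conditional laws of the other steps do not depend on it. By Corollary~\ref{cor:profile} and composition, the algorithm is $2J^2G^2/(m\theta)$-zCDP and $(2JGD/\theta)$-DP.

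For zCDP take $\theta=2J^2G^2/(m\rho)$. The best choice of $m$ then gives $\Reg\le2G\sqrt{\Theta(n+12J^3d/\rho)}$. For pure DP take $\theta=2JGD/\eps$ and $m=\frac G2\sqrt{n/\Theta}$, which gives $\Reg\le2G\sqrt{\Theta n}+6J^2GDd/\eps$. Now apply Lemma~\ref{lem:toRegret}.
\end{proof}

\begin{remark}[Examples]
For the unit ball of the $\ell_p$ or Schatten-$p$ norm with $1<p\le2$, take $R=\|\cdot\|^2/(2(p-1))$ \citep{BCL94}. Then $\Theta=1/(2(p-1))$. Taking $p$ close to $1$ gives $\Theta=O(\ln d)$ for $\ell_1$ and for the nuclear norm. For $\ell_p$ with $p\ge2$, the choice $R=\|\cdot\|_2^2/2$ gives $\Theta=d^{1-2/p}/2$.
\end{remark}

For comparison, we record the standard packing bounds \citep{HT10,BS16} in a form that holds for every norm. The proof is in Appendix~\ref{apd:util}.

\begin{lemma}[Lower bounds]\label{lem:lower}
Let $d\ge3$, let $K$ be the unit ball of any norm, and let $G=1$. On some distribution of convex losses, an $\eps$-DP algorithm has error at least $\frac1{20}\min\{1,\frac d{15\eps n}\}$. For a $\rho$-zCDP algorithm the corresponding bound is $\frac1{20}\min\{1,\frac{\sqrt d}{15\sqrt\rho\,n}\}$.
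\end{lemma}

Thus the pure DP term of Theorem~\ref{thm:fixed} is optimal up to $O(\ln^2n)$ in every norm. The zCDP term is optimal up to $O(\sqrt\Theta\ln^{3/2}n)$. Both lower bounds allow unlimited access to the losses.

\section{Discussion}

Each element needs to be used only once for near-optimal private convex optimization, in any geometry where mirror descent is near-optimal and the bound \eqref{eq:bench} is tight. The random splits remove the polynomial cost in gradients. Random allocation then removes the remaining logarithmic factors, except when $\eps$ is nearly constant and $d$ is at least nearly linear in $n$. In that range our error can exceed \eqref{eq:bench} by $\sqrt{\ln n\ln\ln n}$, and we do not know whether some loss is necessary. The $\ln n$ comes from the entropy term in Theorem~\ref{thm:regret}, and the $\ln\ln n$ from the harmonic sum of the weights.

Our bounds count gradient evaluations and assume exact sampling. A split is a log-concave sampling problem in dimension at most $Jd$ that needs no further access to the losses. Its arithmetic cost depends on $K$ and $R$, and we do not claim that it is linear in $d$. Fast samplers for specific norms, and numerical accounting to replace the constant in Theorem~\ref{thm:amp}, would both be needed in practice.

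\appendix

\section{Missing proofs from Section~\ref{sec:red}}\label{apd:red}

\begin{proof}[Proof of Lemma~\ref{lem:toRegret}]
We have $(i+1)x_i=i\,x_{i-1}+v_i$. Using the subgradient inequality at $x_i$ twice,
\begin{align*}
(i+1)\big(F(x_i)-F(u)\big)-i\big(F(x_{i-1})-F(u)\big)
&=i\big(F(x_i)-F(x_{i-1})\big)+F(x_i)-F(u)\\
&\le\ip{\bar g(x_i)}{i(x_i-x_{i-1})+x_i-u}=\ip{\bar g(x_i)}{v_i-u}.
\end{align*}
The function $F$ is $G$-Lipschitz on $K$. So $F(x_0)-F(u)\le GD$ and $F(u)-F(x^*)\le GD/(t+1)$. Summing over $i$ gives
\begin{equation}\label{eq:otb}
(t+1)\,\err(x_t)\le2GD+\sum_{i=1}^t\E\ip{\bar g(x_i)}{v_i-u}.
\end{equation}

Let $\mathcal G_{i-1}$ record everything up to the end of step $i-1$, including the indices and values of the elements used so far. It determines $x_i$ and $v_i$. In fixed order $\E[g_i\mid\mathcal G_{i-1}]=\bar g(x_i)$, so the sum in \eqref{eq:otb} equals $\Reg$.

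Under random allocation, let $n_i$ be the number of elements not used before step $i$. Given $\mathcal G_{i-1}$, their values are still i.i.d., and each falls in $S_i$ with probability $1/(t-i+1)$. Hence
\[
\E[g_i\mid\mathcal G_{i-1}]=\mu_i\,\bar g(x_i),\qquad \mu_i=\frac{n_i}{t-i+1}.
\]
Let $\mu=n/t\le1$. Since $n_i$ is binomial with mean $\mu(t-i+1)$, we have $\E|\mu_i-\mu|\le\sqrt{\mu/(t-i+1)}$. These bounds sum to at most $2\sqrt{\mu t}=2\sqrt n$. Also $|\ip{\bar g(x_i)}{v_i-u}|\le GD$, because $v_i,u\in K$. Therefore
\[
\mu\sum_{i=1}^t\E\ip{\bar g(x_i)}{v_i-u}\le\Reg+2GD\sqrt n .
\]
Multiplying \eqref{eq:otb} by $\mu$ completes the proof.
\end{proof}

\section{Missing proofs from Section~\ref{sec:priv}}\label{apd:priv}

We first prove two facts about a single likelihood ratio.

\begin{claim}\label{clm:ratio}
Let $V>0$, and let $\Lambda>0$ be a random variable with $\E\Lambda^\alpha\le e^{V\alpha(\alpha-1)}$ for all $\alpha\notin(0,1)$. Let $b>1$.
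\begin{enumerate}
\item If $\ln b\ge4V$, then $\Pr(\Lambda>b)\le\E[\Lambda\mathbf 1_{\Lambda>b}]\le\exp\big(-(\ln b)^2/(8V)\big)$.
\item If $V\le1/4$, then $\tilde\Lambda=\min\{\Lambda,b\}$ satisfies $\E\,e^{\zeta(\tilde\Lambda-\E\tilde\Lambda)}\le e^{3Vb^2\zeta^2}$ for all real $\zeta$.
\end{enumerate}
\end{claim}

\begin{proof}
For the first part let $\gamma=\ln b/(4V)\ge1$. Then
\[
\E[\Lambda\mathbf 1_{\Lambda>b}]\le b^{-\gamma}\,\E\Lambda^{\gamma+1}\le\exp(-\gamma\ln b+2V\gamma^2)=\exp\big(-(\ln b)^2/(8V)\big).
\]

For the second part let $\Lambda'$ be an independent copy of $\Lambda$, and let $\gamma=b|\zeta|$. The variable $\tilde\Lambda$ is a $b$-Lipschitz function of $\ln\Lambda$. By Jensen's inequality and symmetry,
\[
\E\,e^{\zeta(\tilde\Lambda-\E\tilde\Lambda)}\le\E\cosh\big(\zeta(\tilde\Lambda-\tilde\Lambda')\big)\le\E\cosh\big(\gamma\ln(\Lambda/\Lambda')\big)=\E\Lambda^\gamma\cdot\E\Lambda^{-\gamma}.
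\]
For $\gamma\ge1$ this is at most $e^{2V\gamma^2}$. For $\gamma<1$, use $\cosh(\gamma x)-1\le\gamma^2(\cosh x-1)$ together with the case $\gamma=1$. This gives the bound $1+\gamma^2(e^{2V}-1)\le e^{3V\gamma^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
Let $\eps=1/\sqrt r$. We may assume that $\rho_\tau=(\tau+1)\rho$. Since $2^{J-1}\le t$, we have $J\le t$ and $J\le2L$, so $\rho J\le2\cdot10^{-7}$.

It is enough to prove privacy for each fixed allocation of the other elements. Let $Q$ be the law of $(y_0,\ldots,y_t)$ without the differing element. Let $P_s$ be the law when it is in batch $s$, and let $P=\frac1t\sum_sP_s$. Expectations are taken under $Q$, and $\mathcal F_i$ is generated by $y_0,\ldots,y_i$.

\paragraph{Decomposition.}
Let $\lambda_{s,i}$ be the ratio of the conditional densities of $y_i$ given $\mathcal F_{i-1}$ under $P_s$ and under $Q$. It is positive, it equals $1$ unless $s\in I_i$, and $dP_s/dQ=\prod_i\lambda_{s,i}$. It has conditional mean $1$, and
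\begin{equation}\label{eq:mom}
\E[\lambda_{s,i}^\alpha\mid\mathcal F_{i-1}]\le e^{\rho_{\tau(i)}\alpha(\alpha-1)}\qquad(\alpha\notin(0,1)).
\end{equation}
Define
\[
A_i=\frac1{|I_i|}\sum_{s\in I_i}\prod_{i'<i}\lambda_{s,i'},\qquad
\Lambda_i=\frac1{|I_i|A_i}\sum_{s\in I_i}\lambda_{s,i}\prod_{i'<i}\lambda_{s,i'} .
\]
Then $A_i$ is $\mathcal F_{i-1}$-measurable, and $\Lambda_i$ is a convex combination of the $\lambda_{s,i}$ with $\mathcal F_{i-1}$-measurable weights. So $\Lambda_i$ has conditional mean $1$, and it satisfies \eqref{eq:mom} by Jensen's inequality.

Telescoping each product and averaging over $s$ gives
\begin{equation}\label{eq:global}
\frac{dP}{dQ}=1+\sum_{i=1}^t\frac{|I_i|}t\,A_i(\Lambda_i-1).
\end{equation}
For a step $i$, let $N(i)$ be the set of steps $i'$ with $I_{i'}\subset I_i$ and $\tau(i')>2\tau(i)$. The windows containing $s$ occur in order of decreasing depth, so the same telescoping gives
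\begin{equation}\label{eq:local}
\frac1{|I_i|}\sum_{s\in I_i}\prod_{i'\in N(i)}\lambda_{s,i'}=1+\sum_{i'\in N(i)}\frac{|I_{i'}|}{|I_i|}\,A_{i'}(\Lambda_{i'}-1).
\end{equation}
For $s\in I_i$, let $W_{s,i}$ be the product of the $\lambda_{s,i'}$ with $\tau(i)<\tau(i')\le2\tau(i)$. Then
\begin{equation}\label{eq:factor}
\prod_{i'<i}\lambda_{s,i'}=W_{s,i}\prod_{i'\in N(i)}\lambda_{s,i'} .
\end{equation}

\paragraph{Truncation.}
Fix a step $i$ of depth $\tau$ and let $b_i=2^{1+\tau/16}$, so that $\ln b_i\ge(\tau+1)/24$. Take $V=2\rho(\tau+1)^2$. Then $\Lambda_i$ satisfies the hypothesis of Claim~\ref{clm:ratio} conditionally on $\mathcal F_{i-1}$. Each $W_{s,i}$ satisfies it too, by iterating \eqref{eq:mom}, since $\sum_{\tau<\tau'\le2\tau}(\tau'+1)\rho\le V$. The bound on $\rho J$ gives $\ln b_i\ge4V$, and
\[
\frac{(\ln b_i)^2}{8V}\ge\frac1{9216\,\rho}\ge10L .
\]
Put $\tilde\Lambda_i=\min\{\Lambda_i,b_i\}$ and $\beta_i=1-\E[\tilde\Lambda_i\mid\mathcal F_{i-1}]$. The first part of the claim gives
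\begin{equation}\label{eq:tails}
Q(\Lambda_i>b_i)\le e^{-10L},\qquad Q(W_{s,i}>b_i)\le e^{-10L},\qquad 0\le\beta_i\le e^{-10L}.
\end{equation}

\paragraph{Concentration.}
Define the martingale differences
\[
Y_i=\min\{A_i,2b_i\}\cdot(\tilde\Lambda_i-1+\beta_i).
\]
The second part of Claim~\ref{clm:ratio}, with $V=\rho_{\tau(i)}$, gives $\E[e^{\zeta Y_i}\mid\mathcal F_{i-1}]\le\exp(12\rho_{\tau(i)}b_i^4\zeta^2)$. By the Chernoff bound, for deterministic weights $\gamma_i$ and $x>0$,
\begin{equation}\label{eq:azuma}
Q\Big(\Big|\sum_i\gamma_iY_i\Big|>x\Big)\le2\exp\left(-\frac{x^2}{48\sum_i\gamma_i^2\rho_{\tau(i)}b_i^4}\right).
\end{equation}
We apply this to
\[
M_i=\sum_{i'\in N(i)}\frac{|I_{i'}|}{|I_i|}\,Y_{i'}\qquad\text{and}\qquad M=\sum_{i=1}^t\frac{|I_i|}t\,Y_i .
\]
In both sums the weights at a given depth $\tau'$ add up to at most $1$. In $M_i$ each of them is $2^{\tau(i)-\tau'}\le2^{-\tau'/2}$, and in $M$ each is $2^{-\tau'}/r$. So for $M_i$ the sum in the denominator of \eqref{eq:azuma} is at most
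\[
\sum_{\tau'\ge0}2^{-\tau'/2}\,(\tau'+1)\rho\cdot16\cdot2^{\tau'/4}=\frac{16\rho}{(1-2^{-1/4})^2}\le640\rho ,
\]
and for $M$ it is at most $640\rho/r$. Since $16\cdot48\cdot640<5\cdot10^5$,
\begin{equation}\label{eq:mart}
Q(|M_i|>1)\le2e^{-20L}\le e^{-10L},\qquad Q(|M|>\eps/4)\le2e^{-20L}\le e^{-10L}.
\end{equation}
Let $\mathcal B$ be the union of all the events in \eqref{eq:tails} and \eqref{eq:mart}. There are at most $4t^2\le e^{2L}$ of them, so $Q(\mathcal B)\le e^{-8L}$.

\paragraph{Induction.}
We show that outside $\mathcal B$, $A_i\le2b_i$ for every $i$. Suppose this holds for all steps deeper than $i$. For those steps $i'$ neither truncation is active, so
\begin{equation}\label{eq:inc}
A_{i'}(\Lambda_{i'}-1)=Y_{i'}-A_{i'}\beta_{i'}\le Y_{i'} .
\end{equation}
The right side of \eqref{eq:local} is then at most $1+M_i\le2$. By \eqref{eq:factor} and $W_{s,i}\le b_i$, we get $A_i\le2b_i$.

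\paragraph{Conclusion.}
Outside $\mathcal B$, the identity in \eqref{eq:inc} now holds for every step. The weights in \eqref{eq:global} sum to at most $J\le t$, and $b_i\le2t$. Hence
\[
\left|\frac{dP}{dQ}-1\right|\le|M|+4t^2e^{-10L}\le\frac\eps4+e^{-8L}\le\frac\eps2 ,
\]
where we used $e^{-L}\le1/(4t)\le\eps/4$. As $\eps\le1$, the ratio $dP/dQ$ lies in $[e^{-\eps},e^\eps]$ outside $\mathcal B$.

It remains to bound $P(\mathcal B)$. By \eqref{eq:mom} and convexity, $\E(dP/dQ)^2\le e^{2\rho J^2}\le e^L$. The Cauchy--Schwarz inequality gives $P(\mathcal B)\le(e^L\cdot e^{-8L})^{1/2}\le\delta$. We also have $Q(\mathcal B)\le\delta$. So every event $E$ satisfies both $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:util}}\label{apd:util}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
By a volume argument, $K$ contains $2^d$ points at pairwise distance at least $1/2$. The open balls of radius $1/4$ around them are disjoint. So one of these balls, with center $x^*$, has probability at most $2^{-d}$ under the output on the dataset $(\bot,\ldots,\bot)$.

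Let each element have loss $\|x-x^*\|$ with probability $\gamma$, and be $\bot$ otherwise. The error of an output $x$ is $\gamma\,\E\|x-x^*\|$. Suppose it is below $\gamma/20$. By Markov's inequality, the output is in the ball with probability at least $4/5$, and the dataset has at most $5\gamma n$ non-null elements with probability at least $4/5$. So there is a dataset with $N\le5\gamma n$ non-null elements on which the ball has probability at least $1/2$.

Under $\eps$-DP, group privacy gives $e^{N\eps}2^{-d}\ge1/2$, so $N>d/(3\eps)$. This is impossible for $\gamma=\min\{1,d/(15\eps n)\}$.

Under $\rho$-zCDP, groups of size $N$ satisfy $N^2\rho$-zCDP \citep{BS16}. The case $\alpha=2$ gives $e^{2N^2\rho}\ge2^{d-2}$, so $N>\frac13\sqrt{d/\rho}$. This is impossible for $\gamma=\min\{1,\sqrt{d/\rho}/(15n)\}$.
\end{proof}

\section{Comparison to the private oracle lower bound}\label{apd:MN}

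\citet{MN25} consider the Euclidean problem with constant $G$ and $D$, target error $\eta$, and $d\ge C/\eta^2$. Their optimizer sees gradients only through $O(1)$-zCDP summaries of minibatches. Their main theorem states that if it queries $O(d/\ln(1/\eta))$ distinct points, with a small enough constant, then it needs $\Omega(\sqrt d/\eta^2)$ gradient evaluations.

By Lemma~\ref{lem:toTree}, step $i$ of our fixed-order algorithm is such a summary of the gradients in $I_i$, taken at points that are already public. Recomputing these gradients at each step costs at most $nJ$ evaluations in total. Theorem~\ref{thm:fixed} reaches error $\eta$ with $n=\tilde O(\sqrt d/\eta+1/\eta^2)$. For $d=\eta^{-6}$ this gives $\tilde O(\eta^{-4})$ evaluations, against the stated $\Omega(\eta^{-5})$.

We have not traced the disagreement to a particular step of their proof. The following sketch, on which none of our results depends, suggests that the function they describe is easier than stated. That function is
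\[
\max\Big\{\max_{j\le N}|\ip x{X_j}-\eta|,\ \|\Pi_Vx\|_2\Big\},
\]
with $N\approx1/\eta^2$ and a subspace $V$ orthogonal to the $X_j$. Take the $X_j$ orthonormal. At a random point of norm $\eta/3$, the gradient is $-X_j$ for a uniformly random $j$. One private average of $\tilde O(\sqrt d/\eta+N)$ such gradients, after rescaling, gives $\eta\sum_jX_j$ up to a small error along each $X_j$ and Gaussian noise of constant norm. Then $O(\ln(1/\eta))$ private gradient steps with batches of size $O(\sqrt d)$ shrink the component in $V$ geometrically. This procedure never learns an individual $X_j$, whereas their argument requires each one to be discovered.

\end{document}
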